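# Optimal noise amplification of convex regularization for low-tubal-rank tensor recovery under the t-RIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Tensor Nuclear Norm Minimization (RTNNM) stably recovers an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ under the tensor Restricted Isometry Property (t-RIP). We determine how small its error can be for arbitrary noise of norm at most $\epsilon$. Let $\delta$ bound the t-RIP constant of even order $tr$, where $t\ge1$. For $\delta\le\min\{1/24,\sqrt{t/n_3}/12\}$ and sufficiently large $n_1,n_2$, we find the worst-case error for every regularization parameter, up to absolute constants. With the best parameter it has order $(1+n_3\delta/t)^{1/4}\epsilon$. No least-squares model with a convex regularizer chosen independently of the measurement map has a smaller order, even when an oracle tunes it. When $n_3\delta/t\to\infty$ and $\delta\sqrt{n_3/(2t)}$ converges to a limit below one, we also find the exact optimal constant. It is attained by giving weight $\sqrt2$ to the real Fourier slices in the tensor nuclear norm.

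## 1. Introduction

Videos and hyperspectral images are often modeled as tensors of low tubal rank, the rank induced by the tensor Singular Value Decomposition (t-SVD) [1]. Their third dimension $n_3$ may be large, so it matters how a recovery guarantee depends on it.

The problem is to estimate $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ from $y=\mathfrak M(\mathcal X)+w\in\mathbb R^m$, where $\mathfrak M$ is linear and $\|w\|_2\le\epsilon$. The tensor nuclear norm [2] leads to the constrained model
$$\min_{\mathcal Y}\ \|\mathcal Y\|_*\quad\text{s.t.}\quad\|y-\mathfrak M(\mathcal Y)\|_2\le\epsilon\tag{1}$$
and to the RTNNM model
$$\min_{\mathcal Y}\ \|\mathcal Y\|_*+\frac1{2\lambda}\|y-\mathfrak M(\mathcal Y)\|_2^2.\tag{2}$$
Zhang, Wang, Huang, Wang and Wang [3] analyzed (2) through the following property.

**Definition 1.1** (t-RIP [3]). For $0<\delta<1$, we write $\delta_s^{\mathfrak M}\le\delta$ if
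$$(1-\delta)\|\mathcal Y\|_F^2\le\|\mathfrak M(\mathcal Y)\|_2^2\le(1+\delta)\|\mathcal Y\|_F^2$$
whenever $\mathcal Y$ has tubal rank at most $s$.

Their theorem assumes $t>1$ and
$$\delta_{tr}^{\mathfrak M}<\sqrt{(t-1)/(n_3^2+t-1)}.\tag{3}$$
Its bound on the Frobenius error is at least $r\sqrt{n_3}\,\epsilon$ for every $\lambda$. We ask how much of this factor can be removed by a better proof, a better $\lambda$, or a better regularizer.

We first review the closest results. For matrices, the error of (2) is $O(\sqrt r\lambda+\epsilon+\epsilon^2/(\sqrt r\lambda))$ [4] under the condition of Cai and Zhang [5], with constants depending on $\delta$ and $t$. R. Y. Zhang [6] recently obtained the sharp RIP thresholds for this estimator.

The vector analogue of low tubal rank is sparsity in levels. For $l$ levels of equal sparsity, Bastounis and Hansen [7] showed that an RIP constant of order $l^{-1/2}$ is sufficient for constrained $\ell_1$ minimization, and that this order cannot be improved. Their error bound carries a factor $l^{1/4}$, and they give examples on its sharpness for that program; see also [8, Theorem 2.13]. Traonmilin, Gribonval and Vaiter [9] compare convex regularizers through conditions for exact recovery. Lower bounds for convex penalties with Gaussian noise appear in [10, 11]. These works do not determine the best error that convex regularization can achieve under the t-RIP.

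Our results are as follows, for $t\ge1$ and even $tr$. The lower bounds require $n_1$ and $n_2$ to be large enough.

1. If $\delta\le\min\{1/24,\sqrt{t/n_3}/12\}$, the worst-case error of (2) has order
$$\Phi=\sqrt r\lambda+\epsilon+\sqrt{\lambda\tau}+\sqrt{\frac{n_3\delta}{tr}}\Big(\frac{\epsilon^2}\lambda+4\tau\Big).\tag{4}$$
Here $\tau$ bounds the nuclear norm distance from $\mathcal X$ to the tensors of tubal rank at most $r$. For $\tau=0$, the best $\lambda$ gives order $(1+n_3\delta/t)^{1/4}\epsilon$.
2. For $n_3\ge5$, no convex regularizer fixed independently of $\mathfrak M$ improves this order when combined with the least-squares loss. This holds even if the parameter is chosen with knowledge of $\mathcal X$.
3. If $n_3\delta/t\to\infty$ and $\delta\sqrt{n_3/(2t)}\to\eta_0<1$, the optimal error over all such regularizers is asymptotic to
$$\sqrt{\Psi(\eta_0)}\Big(\frac{n_3\delta}{4t}\Big)^{1/4}\epsilon,\qquad\Psi(x)=\max_{0\le\theta\le\pi/4}\frac{\cos\theta}{1-x\sin2\theta}.\tag{5}$$

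For fixed $t$ and $\delta$ a small multiple of $n_3^{-1/2}$, the optimal noise amplification is therefore of order $n_3^{1/8}$, whereas [7] suggests $n_3^{1/4}$. Also, the order $1/n_3$ in (3) is exactly the order at which convex regularization can have an error independent of $n_3$.

Section 2 fixes notation and Section 3 gives the lemmas. Section 4 proves the theorems, and Section 5 discusses their scope. Section 6 concludes. The construction behind the general lower bound is in Appendix A.

## 2. Notations and Preliminaries

Throughout, $r\ge1$ is an integer, $t\ge1$, and $s=tr$ is an even integer. We take $\epsilon,\lambda>0$ and $0<\delta<1$. An *instance* is a triple $(\mathfrak M,\mathcal X,w)$ with $\delta_s^{\mathfrak M}\le\delta$ and $\|w\|_2\le\epsilon$, for any number $m$ of measurements. When $m=n_1n_2n_3$ we identify $\mathbb R^m$ with the tensor space. The symbol $I_j$ denotes the $j\times j$ identity matrix padded with zeros.

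Let $\bar X^{(k)}$, $k\in\mathbb Z/n_3\mathbb Z$, be the frontal slices of the discrete Fourier transform of $\mathcal X$ along the third mode. A tensor is real exactly when its slices at $k$ and $-k$ are complex conjugates. We call $c=\{k,-k\}$ a *class*. There are at most two classes of size one, whose slices are real, and $\lfloor(n_3-1)/2\rfloor$ classes of size two. The tensor $\mathcal X_c$ keeps the slices in $c$ and sets the others to zero.

We use the Fourier descriptions [1, 2]
$$\langle\mathcal X,\mathcal Y\rangle=\frac1{n_3}\sum_k\operatorname{Re}\operatorname{tr}\big(\bar X^{(k)*}\bar Y^{(k)}\big),\qquad\|\mathcal X\|_*=\frac1{n_3}\sum_k\|\bar X^{(k)}\|_*,\qquad\operatorname{rank}_t\mathcal X=\max_k\operatorname{rank}\bar X^{(k)}.$$
Singular value decompositions of the slices are chosen conjugate symmetric. The tensor $\mathcal X_{\max(j)}$ keeps the $j$ leading terms in each slice, and $\mathcal X_{-\max(j)}=\mathcal X-\mathcal X_{\max(j)}$. By von Neumann's trace inequality,
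$$|\langle\mathcal X,\mathcal Y\rangle|\le\|\mathcal X_{\max(j)}\|_F\|\mathcal Y\|_F\qquad\text{if }\operatorname{rank}_t\mathcal Y\le j.\tag{6}$$

**Definition 2.1** (Weighted model). Let $\omega\in\{1,\sqrt2\}$. Put $\omega_k=\omega$ if $k=-k$, and $\omega_k=1$ otherwise. The weighted model is
$$\min_{\mathcal Y}\ \|\mathcal Y\|_{*,\omega}+\frac1{2\lambda}\|y-\mathfrak M(\mathcal Y)\|_2^2,\qquad\|\mathcal Y\|_{*,\omega}=\frac1{n_3}\sum_k\omega_k\|\bar Y^{(k)}\|_*.\tag{7}$$
For $\omega=1$ this is (2). We write
$$L=n_3/\omega^2,\qquad\eta=\delta\sqrt{L/t}.$$

**Definition 2.2** (Oracle error). Let $f$ map tensors to $\mathbb R\cup\{+\infty\}$ and be quasiconvex, meaning that its sublevel sets are convex. A tensor $\hat{\mathcal X}$ is *$f$-efficient* for $(\mathfrak M,y)$ if it minimizes $\|y-\mathfrak M(\mathcal Y)\|_2$ over $\{\mathcal Y:f(\mathcal Y)\le f(\hat{\mathcal X})\}$. Set
$$\operatorname{Err}(f)=\sup_{(\mathfrak M,\mathcal X,w)}\ \inf\{\|\hat{\mathcal X}-\mathcal X\|_F:\hat{\mathcal X}\text{ is $f$-efficient}\},$$
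where the supremum is over instances with $\operatorname{rank}_t\mathcal X\le r$.

For any strictly increasing $g$, each minimizer of $f(\mathcal Y)+g(\|y-\mathfrak M(\mathcal Y)\|_2)$ with finite value is efficient. Hence a lower bound on $\operatorname{Err}(f)$ applies to every tuning rule. The function $f$ may depend on the dimensions and on $r,t,\delta,\epsilon$, but not on the instance.

We need two auxiliary norms,
$$N(\mathcal X)^2=\frac1{n_3}\sum_k\|\bar X^{(k)}\|_*^2,\qquad b(\mathcal X)^2=\|\mathcal X\|_F^2+\frac{N(\mathcal X)^2}s.$$
Since $\omega^2\le|c|\,\omega_k^2\le2$ for $k\in c$, we have
$$N(\mathcal X)^2\le L\sum_c\|\mathcal X_c\|_{*,\omega}^2\le L\|\mathcal X\|_{*,\omega}^2.\tag{8}$$
If $\operatorname{rank}_t\mathcal X\le j$, then
$$N(\mathcal X)\le\sqrt j\,\|\mathcal X\|_F,\qquad b(\mathcal X)\le\sqrt{1+j/s}\,\|\mathcal X\|_F.\tag{9}$$

Finally, put $\mathfrak Q=\mathfrak M^*\mathfrak M-\mathrm{Id}$. If every tensor in the span of $\mathcal Y$ and $\mathcal Z$ has tubal rank at most $s$, the compression of $\mathfrak Q$ to that span has norm at most $\delta$. In that case
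$$|\langle\mathcal Y,\mathfrak Q\mathcal Z\rangle|\le\delta\|\mathcal Y\|_F\|\mathcal Z\|_F.\tag{10}$$

## 3. Some Key Lemmas

The first lemma is a tensor variant of the sparse representation technique of Cai and Zhang [5].

**Lemma 3.1.** Every tensor $\mathcal Z$ is the mean of a finitely valued random tensor $\mathcal Z_1$ that vanishes on each class where $\mathcal Z$ vanishes and satisfies
$$\operatorname{rank}_t\mathcal Z_1\le s/2,\qquad\|\mathcal Z_1\|_F^2\le\rho^2:=\|\mathcal Z\|_F^2+2N(\mathcal Z)^2/s.$$

*Proof.* Put $q=s/2$ and work in the space of tensors supported on the classes of $\mathcal Z$. The permitted values of $\mathcal Z_1$ form a compact set with support function $\mathcal Y\mapsto\rho\|\mathcal Y_{\max(q)}\|_F$. By separation, it suffices to show that $\langle\mathcal Z,\mathcal Y\rangle\le\rho\|\mathcal Y_{\max(q)}\|_F$ for all $\mathcal Y$.

Let $z_i$ and $v_i$ be the singular values of $\bar Z^{(k)}$ and $\bar Y^{(k)}$, in decreasing order and padded with zeros. Then
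$$\sum_iz_iv_i\le\sum_{i\le q}z_i(v_i-v_q)+v_q\|z\|_1\le\Big(\|z\|_2^2+\frac{\|z\|_1^2}q\Big)^{1/2}\Big(\sum_{i\le q}\big[(v_i-v_q)^2+v_q^2\big]\Big)^{1/2}.$$
Each square bracket is at most $v_i^2$. Von Neumann's inequality in each slice and the Cauchy–Schwarz inequality over $k$ finish the proof. ∎

The second part of the next lemma shows that two kinds of distortion cannot both be maximal. It is the source of the function $\Psi$.

**Lemma 3.2.** Let $\delta_s^{\mathfrak M}\le\delta$.

(i) For all tensors $\mathcal Y,\mathcal Z$, we have $|\langle\mathcal Y,\mathfrak Q\mathcal Z\rangle|\le2\delta\,b(\mathcal Y)b(\mathcal Z)$.

(ii) Suppose $\operatorname{rank}_t\mathcal G\le s$, and $\mathcal G$ and $\mathcal Z$ are supported on disjoint sets of classes. Then for some $\theta\in[0,\pi/4]$,
$$|\langle\mathcal G,\mathfrak Q\mathcal Z\rangle|\le\delta\|\mathcal G\|_F\,b(\mathcal Z)\sin2\theta,\qquad|\langle\mathcal Z,\mathfrak Q\mathcal Z\rangle|\le2\delta\,b(\mathcal Z)^2\cos^2\theta.$$

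*Proof.* For (i), take independent representations of $\mathcal Y$ and $\mathcal Z$ from Lemma 3.1. Their Frobenius norms are at most $\sqrt2\,b(\mathcal Y)$ and $\sqrt2\,b(\mathcal Z)$. Apply (10) and take expectations.

For (ii), if either tensor is zero, then $\theta=0$ works by (i). Otherwise normalize $\|\mathcal G\|_F=b(\mathcal Z)=1$. Let $\mathcal Z_1,\mathcal Z_2$ be independent copies of the representation of $\mathcal Z$, and put $\mathcal Z_\pm=(\mathcal Z_1\pm\mathcal Z_2)/2$. These have tubal rank at most $s$, and
$$\mathbb E\|\mathcal Z_\pm\|_F^2=\tfrac12\big(\mathbb E\|\mathcal Z_1\|_F^2\pm\|\mathcal Z\|_F^2\big)\le1,$$
$$\langle\mathcal Z,\mathfrak Q\mathcal Z\rangle=\mathbb E\langle\mathcal Z_+,\mathfrak Q\mathcal Z_+\rangle-\mathbb E\langle\mathcal Z_-,\mathfrak Q\mathcal Z_-\rangle.$$
The tensors $\mathcal G$ and $\mathcal Z_+$ occupy different classes. So they are orthogonal, and (10) applies on their span. For $x_1^2+x_2^2=1$ we get
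$$\big|x_1\langle\mathcal G,\mathfrak Q\mathcal Z\rangle+x_2\,\mathbb E\langle\mathcal Z_+,\mathfrak Q\mathcal Z_+\rangle\big|\le\delta\,\mathbb E\big[\|x_1\mathcal G+x_2\mathcal Z_+\|_F\|\mathcal Z_+\|_F\big]\le\delta.$$
Thus there is $\theta\in[0,\pi/4]$ with $|\langle\mathcal G,\mathfrak Q\mathcal Z\rangle|=\delta\sin2\theta$ and $|\mathbb E\langle\mathcal Z_+,\mathfrak Q\mathcal Z_+\rangle|\le\delta\cos2\theta$. The term with $\mathcal Z_-$ has absolute value at most $\delta$, and $1+\cos2\theta=2\cos^2\theta$. ∎

Next we compare the solution with a soft-thresholded copy of $\mathcal X$. McRae [12] used this comparison to bound the rank of the matrix LASSO. Here it keeps the bias $\sqrt r\lambda$ from being multiplied by a power of $n_3$.

Write $\bar X^{(k)}=\sum_i\sigma_iu_iv_i^*$ and define $\mathcal G$ by
$$\bar G^{(k)}=\sum_{i\le r}\min\{\omega_k,\sigma_i/\lambda\}\,u_iv_i^*.$$
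Then $\operatorname{rank}_t\mathcal G\le r$, and
$$\|\mathcal G_c\|_F^2\le\frac{2r}{n_3},\qquad\|\mathcal G\|_F^2\le r\Big(1+\frac{2(\omega^2-1)}{n_3}\Big),\qquad b(\mathcal G)\le\sqrt2\,\|\mathcal G\|_F.\tag{11}$$
For a solution $\hat{\mathcal X}$ of (7), put $\mathcal D=\hat{\mathcal X}-\mathcal X+\lambda\mathcal G$ and
$$p=\|\mathfrak M\mathcal D\|_2,\qquad d=\|\mathcal D\|_F,\qquad S=\|\mathcal D_{-\max(2r)}\|_{*,\omega},\qquad T=\sqrt{L/s}\,S.$$
Note that $\delta\sqrt r\,T=\eta S$.

**Lemma 3.3.** For every instance with $\|\mathcal X_{-\max(r)}\|_{*,\omega}\le\tau$,
$$p^2-\epsilon p+\lambda(S-2\tau)\le\lambda\langle\mathcal G,\mathfrak Q\mathcal D\rangle,\tag{12}$$
$$b(\mathcal D)\le\sqrt3\,d+T.\tag{13}$$
If $\delta\le1/24$, then also
$$d\le2p+2\sqrt{2\delta}\,T,\qquad b(\mathcal D)\le2\sqrt3\,p+2T.\tag{14}$$

*Proof.* Let $\mathcal X'=\mathcal X-\lambda\mathcal G$. The tensor $\lambda^{-1}\mathfrak M^*(y-\mathfrak M\hat{\mathcal X})$ is a subgradient of $\|\cdot\|_{*,\omega}$ at $\hat{\mathcal X}$, and $y-\mathfrak M\hat{\mathcal X}=w+\lambda\mathfrak M\mathcal G-\mathfrak M\mathcal D$. Hence
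$$\lambda\big(\|\hat{\mathcal X}\|_{*,\omega}-\|\mathcal X'\|_{*,\omega}\big)\le\epsilon p-p^2+\lambda\langle\mathcal G,\mathcal D\rangle+\lambda\langle\mathcal G,\mathfrak Q\mathcal D\rangle.$$
With $h(\mathcal Y)=\|\mathcal Y\|_{*,\omega}-\langle\mathcal G,\mathcal Y\rangle$, it remains for (12) to show that $h(\hat{\mathcal X})-h(\mathcal X')\ge S-2\tau$.

Von Neumann's inequality gives $h(\hat{\mathcal X})\ge\|\hat{\mathcal X}_{-\max(r)}\|_{*,\omega}$. The $k$th slice of $\mathcal X'$ is
$$\sum_{i\le r}(\sigma_i-\lambda\omega_k)_+u_iv_i^*+\sum_{i>r}\sigma_iu_iv_i^*,$$
so $h(\mathcal X')=\|\mathcal X_{-\max(r)}\|_{*,\omega}\le\tau$. Moreover, $\mathcal D$ differs from a tensor of tubal rank at most $2r$ by $\hat{\mathcal X}_{-\max(r)}-\mathcal X_{-\max(r)}$. Truncation is a best low-rank approximation in each slice, so $S\le\|\hat{\mathcal X}_{-\max(r)}\|_{*,\omega}+\tau$. This proves (12).

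By (8) and (9), $N(\mathcal D)\le\sqrt{2r}\,d+\sqrt L\,S$. Hence $b(\mathcal D)\le\sqrt{1+2/t}\,d+T$, which gives (13).

Finally, $d^2=p^2-\langle\mathcal D,\mathfrak Q\mathcal D\rangle$, so Lemma 3.2(i) gives $d\le p+\sqrt{2\delta}(\sqrt3\,d+T)$. If $\delta\le1/24$, then $\sqrt{6\delta}\le1/2$ and (14) follows. ∎

The last lemma gives the lower bounds for oracle tuning.

**Lemma 3.4.** Let $n_3\ge5$ and $J=\lfloor(n_3-1)/2\rfloor-1$. Let $K$ be an integer with $s\le K\le\min(n_1,n_2)$, and put $\psi=\arctan\sqrt{K/(rJ)}$. Suppose that
$$0\le\varphi<\psi,\qquad\sin^2\varphi+\frac sK\le\frac{2\delta}{1+\delta}.\tag{15}$$
Then every quasiconvex $f$ satisfies
$$\operatorname{Err}(f)^2\ge\frac{\epsilon^2}{2(1+\delta)}\Big(1+\frac1{\sin(\psi-\varphi)}\Big).$$
For $f=\|\cdot\|_*$, the statement also holds with $J=n_3-1$.

*Proof.* The proof is given in Appendix A. ∎

## 4. Main Results

We begin with the error of RTNNM for an arbitrary parameter.

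**Theorem 4.1.** Let $\tau\ge0$, and let $\Phi$ be as in (4).

(i) Suppose that
$$\delta\le\min\Big\{\frac1{24},\ \frac1{12}\sqrt{\frac t{n_3}}\Big\}.\tag{16}$$
For every instance with $\|\mathcal X_{-\max(r)}\|_*\le\tau$, every solution of (2) satisfies $\|\hat{\mathcal X}-\mathcal X\|_F\le3\Phi$.

(ii) Let $\delta\in(0,1)$ be arbitrary and $\min(n_1,n_2)\ge\max\{2tr/\delta,\ r+\tau/\lambda\}$. There is an instance with $\|\mathcal X_{-\max(r)}\|_*\le\tau$ for which (2) has a unique solution and $\|\hat{\mathcal X}-\mathcal X\|_F\ge\Phi/14$.

*Proof.* Take $\omega=1$ and put $\kappa=\sqrt{n_3\delta/(tr)}$, so that $\sqrt\delta\,T=\kappa S$.

(i) Here $\eta\le1/12$. Lemma 3.2(i), (11) and (14) give
$$|\langle\mathcal G,\mathfrak Q\mathcal D\rangle|\le4\sqrt6\,\delta\sqrt r\,p+4\sqrt2\,\eta S\le10\delta\sqrt r\,p+S/2.$$
With $e=\epsilon+10\delta\sqrt r\lambda$, inequality (12) yields $p^2-ep+\lambda S/2\le2\lambda\tau$. Therefore
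$$p\le e+\sqrt{2\lambda\tau},\qquad S\le4\tau+\frac{e^2}{2\lambda}\le4\tau+\frac{\epsilon^2}\lambda+100\delta^2r\lambda.\tag{17}$$
Since $\hat{\mathcal X}-\mathcal X=\mathcal D-\lambda\mathcal G$, (14) gives
$$\begin{aligned}\|\hat{\mathcal X}-\mathcal X\|_F&\le\sqrt r\lambda+2p+2\sqrt2\,\kappa S\\&\le\big(1+20\delta+200\sqrt2\,\eta\delta^{3/2}\big)\sqrt r\lambda+2\epsilon+2\sqrt{2\lambda\tau}+2\sqrt2\,\kappa\Big(\frac{\epsilon^2}\lambda+4\tau\Big).\end{aligned}$$
Under (16), the first coefficient is less than $2.1$. This proves (i).

(ii) We construct at most four instances, each with an invertible map and hence a unique solution. Let $E$ be the largest of their errors.

First take $\mathfrak M=\mathrm{Id}$, so that (2) soft-thresholds the singular values of each slice at $\lambda$. Let $\mathcal I_j$ have all Fourier slices equal to $I_j$.

- For $\mathcal X=(\lambda+\epsilon/\sqrt r)\mathcal I_r$ and $w=-\epsilon\mathcal I_r/\sqrt r$, the solution is zero. So $E\ge\sqrt r\lambda+\epsilon$.
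- For $\mathcal X=\lambda\mathcal I_{r+\lfloor\tau/\lambda\rfloor}$ and $w=0$, the solution is zero. So $E\ge\sqrt{\lambda\tau}$.

Next put $K=\lceil s/\delta\rceil$ and $\nu=\sqrt{K/n_3}\le\sqrt2/\kappa$. Let $\mathcal U$ have slice $I_K/\nu$ at $k=0$ and zero slices elsewhere. Then $\|\mathcal U\|_F=1$, $\|\mathcal U\|_*=\nu$ and $\|\mathcal U_{\max(s)}\|_F^2=s/K\le\delta$. By (6), the map
$$\mathfrak M_\alpha\mathcal Y=\mathcal Y-(1-\alpha)\langle\mathcal U,\mathcal Y\rangle\mathcal U,\qquad0<\alpha\le1,$$
has t-RIP constant at most $\delta$. Also $\|\mathcal Y\|_*\ge\nu|\langle\mathcal U,\mathcal Y\rangle|$ for every $\mathcal Y$. So for data $y=y_0\mathcal U$ with $y_0\ge0$, the solution is the multiple $\alpha^{-2}(\alpha y_0-\lambda\nu)_+\,\mathcal U$.

- If $2\lambda\nu\le\epsilon$, take $\mathcal X=0$, $w=\epsilon\mathcal U$ and $\alpha=2\lambda\nu/\epsilon$. This gives $E\ge\epsilon^2/(4\lambda\nu)$. If $2\lambda\nu>\epsilon$, the same bound follows from $E\ge\epsilon$.
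- For $\mathcal X=(\tau/\nu)\mathcal U$, $w=0$ and small $\alpha$, the solution is zero. So $E\ge\tau/\nu$.

Adding these bounds gives $\Phi\le(2+8\sqrt2)E<14E$. ∎

**Corollary 4.2.** Assume (16) and $\operatorname{rank}_t\mathcal X\le r$. With $\lambda=(1+n_3\delta/t)^{1/4}\epsilon/\sqrt r$, every solution of (2) satisfies
$$\|\hat{\mathcal X}-\mathcal X\|_F\le9\,(1+n_3\delta/t)^{1/4}\epsilon.$$

*Proof.* For $\tau=0$, each of the three nonzero terms of $\Phi$ is at most $(1+n_3\delta/t)^{1/4}\epsilon$. ∎

For example, let $n_3\ge\max\{144,24\sqrt t\}$. Under (3) we may take $\delta=\sqrt t/n_3$, which satisfies (16). The error is then at most $11\epsilon$, while the bound of [3] is at least $r\sqrt{n_3}\,\epsilon$.

The order in Corollary 4.2 cannot be lowered by changing the regularizer or the tuning rule.

**Theorem 4.3.** Let $n_3\ge5$, $0<\delta<1$ and $\min(n_1,n_2)\ge2tr/\delta$. Every quasiconvex $f$ satisfies
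$$\operatorname{Err}(f)\ge\tfrac14\,(1+n_3\delta/t)^{1/4}\epsilon.$$

*Proof.* Apply Lemma 3.4 with $\varphi=0$ and $K=\lceil s/\delta\rceil\le2s/\delta$. Since $J\ge n_3/6$,
$$\frac1{\sin^2\psi}=1+\frac{rJ}K\ge\frac{1+n_3\delta/t}{12}.$$
Thus $\operatorname{Err}(f)^2\ge\epsilon^2(1+n_3\delta/t)^{1/2}/(4\sqrt{12})$, and $4\sqrt{12}<16$. ∎

When the amplification is large, the constants can be matched as well.

**Theorem 4.4.** Fix $\omega\in\{1,\sqrt2\}$ and put $L=n_3/\omega^2$. Consider any sequence of parameters $(n_1,n_2,n_3,r,t,\delta)$ along which
$$\Lambda:=\Big(\frac{L\delta}{2t}\Big)^{1/4}\to\infty,\qquad\eta=\delta\sqrt{L/t}\to\eta_0\in[0,1).$$
Write $\Psi=\Psi(\eta_0)$ for the value defined in (5).

(i) With $\lambda=\sqrt{\Psi/(2r)}\,\Lambda\epsilon$, the solutions of (7) satisfy
$$\|\hat{\mathcal X}-\mathcal X\|_F\le(1+o(1))\sqrt\Psi\,\Lambda\epsilon,$$
uniformly over instances with $\operatorname{rank}_t\mathcal X\le r$.

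(ii) Suppose also that $\min(n_1,n_2)\ge2tr/\delta$. If $\omega=1$, then
$$\operatorname{Err}(\|\cdot\|_*)=(1+o(1))\sqrt\Psi\,\Lambda\epsilon.$$
If $\omega=\sqrt2$, then
$$\inf_{f\text{ quasiconvex}}\operatorname{Err}(f)=(1+o(1))\sqrt\Psi\,\Lambda\epsilon.$$

*Proof.* The hypotheses give $\delta=\eta^2/(2\Lambda^4)\to0$ and $n_3\to\infty$. By scaling, assume $\epsilon=1$.

(i) Put $\gamma=\sqrt{\Psi/2}$, so that $\sqrt r\lambda=\gamma\Lambda$. All $O$ and $o$ terms below are uniform over instances and solutions. By (14), $d\le O(p)+o(1)T$.

Let $S_c=\|(\mathcal D_{-\max(2r)})_c\|_{*,\omega}$, so that $\sum_cS_c=S$. Call $c$ *heavy* if $S_c>S/\sqrt{n_3}$, and *light* otherwise. There are at most $\sqrt{n_3}$ heavy classes, and $\sum_{c\text{ light}}S_c^2\le S^2/\sqrt{n_3}$.

Split $\mathcal D=\mathcal D_h+\mathcal D_l$ and $\mathcal G=\mathcal G_h+\mathcal G_l$ into heavy and light parts. We use (13) for $\mathcal D_h$. For $\mathcal D_l$ we repeat its proof with the first inequality of (8). This gives
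$$b(\mathcal D_h)\le\sqrt3\,d+T\le O(p)+(1+o(1))T,$$
$$b(\mathcal D_l)\le\sqrt3\,d+n_3^{-1/4}T\le O(p)+o(1)T.$$
By (11), $\|\mathcal G\|_F\le(1+o(1))\sqrt r$ and $\|\mathcal G_h\|_F^2\le2r/\sqrt{n_3}$.

Let $\theta$ be the angle given by Lemma 3.2(ii) for $\mathcal G_l$ and $\mathcal D_h$. Write
$$\langle\mathcal G,\mathfrak Q\mathcal D\rangle=\langle\mathcal G_l,\mathfrak Q\mathcal D_h\rangle+\langle\mathcal G_h,\mathfrak Q\mathcal D_h\rangle+\langle\mathcal G,\mathfrak Q\mathcal D_l\rangle,$$
and bound the last two terms by Lemma 3.2(i) and (9). Then
$$|\langle\mathcal G,\mathfrak Q\mathcal D\rangle|\le\delta\sqrt r\,\big[(\sin2\theta+o(1))T+O(p)\big].\tag{18}$$
The same lemma and $\sqrt2\cos\theta\ge1$ give
$$|\langle\mathcal D,\mathfrak Q\mathcal D\rangle|\le2\delta\big(b(\mathcal D_h)\cos\theta+\sqrt2\,b(\mathcal D_l)\big)^2.$$
Since $d^2=p^2-\langle\mathcal D,\mathfrak Q\mathcal D\rangle$, it follows that
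$$d\le O(p)+(\cos\theta+o(1))\sqrt{2\delta}\,T.\tag{19}$$

Insert (18) into (12). Using $\delta\sqrt r\,T=\eta S$ and $\lambda\delta\sqrt r=\gamma\Lambda\delta\to0$, we get
$$p^2-(1+o(1))p+\big(1-\eta_0\sin2\theta-o(1)\big)\lambda S\le0.$$
Because $\eta_0<1$, this implies
$$p\le1+o(1),\qquad\lambda S\le\frac{1+o(1)}{4(1-\eta_0\sin2\theta)}.$$
Now $\sqrt{2\delta}\,T=2\Lambda\lambda S/\gamma$. So (19) and the definition of $\Psi$ give
$$d\le O(1)+(1+o(1))\frac{\Psi\Lambda}{2\gamma}=(1+o(1))\gamma\Lambda.$$
The cross term is of lower order, since
$$\lambda|\langle\mathcal G,\mathcal D\rangle|\le\lambda\|\mathfrak M\mathcal G\|_2\,p+\lambda|\langle\mathcal G,\mathfrak Q\mathcal D\rangle|=O(\Lambda).$$
Hence $\|\mathcal D-\lambda\mathcal G\|_F^2\le(2+o(1))\gamma^2\Lambda^2=(1+o(1))\Psi\Lambda^2$.

(ii) Solutions of (7) are efficient, so (i) gives the upper bounds. For the lower bounds we apply Lemma 3.4, taking $J=n_3-1$ when $\omega=1$. In both cases $J/L\to1$.

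Let $\theta$ attain the maximum in $\Psi(\eta_0)$. Put $\delta'=2\delta/(1+\delta)$ and choose
$$K=\Big\lceil\frac s{\delta'\cos^2\theta}\Big\rceil,\qquad\varphi=\arcsin\big(\sqrt{\delta'}\sin\theta\big).$$
The second condition in (15) holds, and eventually $s\le K\le2s/\delta$. Moreover,
$$2\Lambda^2\psi\to\frac1{\cos\theta},\qquad2\Lambda^2\varphi\to2\eta_0\sin\theta.$$
Thus $2\Lambda^2(\psi-\varphi)\to1/\Psi>0$, and the first condition in (15) holds eventually. The lemma gives $\operatorname{Err}(f)^2\ge(1+o(1))\Psi\Lambda^2$, with an $o(1)$ term independent of $f$. ∎

For $\omega=\sqrt2$ this is formula (5). Since $\Psi$ is nondecreasing, the weights improve on the optimally tuned tensor nuclear norm by an asymptotic factor of at least $2^{1/4}$ whenever both cases of the theorem apply.

**Remark 4.5.** The range of $\eta_0$ cannot be extended beyond one. If $\eta_0\in(1,\infty)$ and the other hypotheses of (ii) hold, the choice $\theta=\pi/4$ eventually gives $\varphi>\psi$. Every angle in $[0,\psi)$ then satisfies (15), so the errors in (ii) are infinite.

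## 5. Examples and Discussion

### 5.1. The constrained model at the true noise level

The parameter in Corollary 4.2 exceeds the choice $\epsilon/\sqrt r$ that is natural for matrices. The following example shows that matching the residual to the noise level can lose a further power of $n_3\delta/t$.

Assume $(n_3-1)\delta\ge6t$ and $\min(n_1,n_2)\ge2tr/\delta$. Take $K,\nu,\mathcal U,\mathfrak M_\alpha$ from the proof of Theorem 4.1(ii). Let $\mathcal F$ have slices $I_r$ for $k\ne0$ and a zero slice at $k=0$. Then
$$\|\mathcal F\|_F^2/\nu^2=r(n_3-1)/K\ge(n_3-1)\delta/(2t)\ge3.$$
Choose
$$\lambda=\frac{\sqrt3\,\epsilon}{2\|\mathcal F\|_F},\qquad\alpha=\frac{2\lambda\nu}\epsilon\le1,\qquad\mathcal X=2\lambda\mathcal F,\qquad w=\epsilon\mathcal U.$$
Problem (2) separates into the slice $k=0$ and the remaining slices. Its unique solution is $\lambda\mathcal F+\epsilon^2\mathcal U/(4\lambda\nu)$, whose residual has norm exactly $\epsilon$. This is therefore also the unique solution of (1). Its error is at least
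$$\frac{\epsilon^2}{4\lambda\nu}\ge\sqrt{\frac{(n_3-1)\delta}{24t}}\,\epsilon.$$
For fixed $t$ and $\delta$ a small multiple of $n_3^{-1/2}$, model (1) thus suffers the factor $n_3^{1/4}$ suggested by [7], while (2) achieves $n_3^{1/8}$.

### 5.2. The role of convexity

The loss in Theorem 4.3 is not caused by a lack of information. A single nonconvex step removes it.

**Proposition 5.1.** Assume (16) and $\operatorname{rank}_t\mathcal X\le r$. If $\hat{\mathcal X}$ solves (2) with $\lambda=\epsilon/\sqrt r$, then $\|\hat{\mathcal X}_{\max(r)}-\mathcal X\|_F\le8\epsilon$.

*Proof.* By (17) and (14), we have $p\le1.42\epsilon$, $S\le1.01\sqrt r\,\epsilon$ and $\delta\,b(\mathcal D)\le0.38\epsilon$.

The tensor $\mathcal Y=\hat{\mathcal X}_{\max(r)}-\mathcal X$ has tubal rank at most $2r$. Hence $b(\mathcal Y)\le\sqrt3\|\mathcal Y\|_F$, and Lemma 3.2(i) gives $\|\mathfrak M\mathcal Y\|_2^2\le\frac54\|\mathcal Y\|_F^2$. Expanding $\|\hat{\mathcal X}-\hat{\mathcal X}_{\max(r)}\|_F^2\le\|\hat{\mathcal X}-\mathcal X\|_F^2$ and applying Lemma 3.2(i) again, we obtain
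$$\|\mathcal Y\|_F^2\le2\langle\mathcal D-\lambda\mathcal G,\mathcal Y\rangle\le2\Big(\tfrac{\sqrt5}2\,p+2\sqrt3\,\delta\,b(\mathcal D)+\epsilon\Big)\|\mathcal Y\|_F\le8\epsilon\|\mathcal Y\|_F.\qquad∎$$

### 5.3. Few measurements

The maps in Appendix A are square, but the lower bounds of Theorems 4.3 and 4.4 persist with $m=O(\delta^{-2}tr(n_1+n_2)n_3)$.

By [13, Theorem 1], there is a map $\mathfrak B$ with $O(\delta^{-2}s(n_1+n_2)n_3)$ rows and $\delta_{2s}^{\mathfrak B}\le\delta$. Let $\Pi$ be the projection onto the leading $K\times K\times n_3$ corner. Replace each map $\mathfrak M$ in Appendix A by
$$\mathcal Y\mapsto\big(\mathfrak M\Pi\mathcal Y,\ \mathfrak B(\mathcal Y-\Pi\mathcal Y)\big),$$
and pad the noise with zeros. The first component lies in the corner, so it needs only $K^2n_3$ measurements.

If $\operatorname{rank}_t\mathcal Y\le s$, the orthogonal tensors $\Pi\mathcal Y$ and $\mathcal Y-\Pi\mathcal Y$ have tubal ranks at most $s$ and $2s$. So the new map has t-RIP constant at most $\delta$. The direction $\mathcal V$ in the appendix lies in the corner, so (A.2) is unchanged and the proof applies.

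## 6. Conclusion

Under (16), for even $tr\ge r$ and large frontal slices, we have found the worst-case error of RTNNM for every parameter, up to absolute constants. Its optimal order $(1+n_3\delta/t)^{1/4}\epsilon$ cannot be improved by any quasiconvex regularizer fixed independently of the map. In the regime of Theorem 4.4, a weighted tensor nuclear norm also attains the optimal constant.

The lower bounds concern the worst map and the worst bounded noise allowed by the t-RIP. They do not address Gaussian maps, random noise, losses that are not functions of the Euclidean residual, or regularizers built from $\mathfrak M$. Exact constants for odd $tr$ and for $t<1$ are not determined here.

## Appendix A. Proof of Lemma 3.4

**Step 1: A finite family of signals.** There are $J+1$ classes of size two. Let $\Omega$ be the finite set of tensors obtained as follows. Choose $J$ of these classes. On each chosen class, set both slices equal to a diagonal $0/1$ matrix with exactly $r$ ones, all among the first $K$ positions. Set every other slice to zero. All members of $\Omega$ are real and have tubal rank $r$.

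For $\mathcal F\in\Omega$, let $\mathcal P$ have slices $I_K$ on the unused class of size two and zero slices elsewhere. Put
$$\mathcal V=\frac rK\mathcal P-\frac1J\mathcal F.$$
Empty one of the $J$ occupied classes of $\mathcal F$, chosen uniformly, and fill the unused class with $r$ uniformly placed ones. The result is a random member of $\Omega$ with mean $\mathcal F+\mathcal V$. Hence
$$\mathcal F+\mathcal V\in\operatorname{conv}\Omega.\tag{A.1}$$
The two terms of $\mathcal V$ are orthogonal, with squared norms $2r^2/(Kn_3)$ and $2r/(Jn_3)$. Therefore
$$\frac{\mathcal V}{\|\mathcal V\|_F}=\cos\psi\,\frac{\mathcal P}{\|\mathcal P\|_F}-\sin\psi\,\frac{\mathcal F}{\|\mathcal F\|_F}.$$

**Step 2: An instance for each signal.** As in the counterexamples of [5, 6], we use a rank-one perturbation of a multiple of the identity. Set
$$\mathcal W=\cos\varphi\,\frac{\mathcal P}{\|\mathcal P\|_F}-\sin\varphi\,\frac{\mathcal F}{\|\mathcal F\|_F},\qquad\zeta=\sin(\psi-\varphi),\qquad a=\frac\zeta{1+\zeta},$$
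$$\mathfrak M\mathcal Y=\sqrt{1+\delta}\,\big(\mathcal Y-(1-\sqrt a)\langle\mathcal W,\mathcal Y\rangle\mathcal W\big).$$
Then
$$\|\mathfrak M\mathcal Y\|_2^2=(1+\delta)\big(\|\mathcal Y\|_F^2-(1-a)\langle\mathcal W,\mathcal Y\rangle^2\big).$$
By (15), $\|\mathcal W_{\max(s)}\|_F^2=(s/K)\cos^2\varphi+\sin^2\varphi\le2\delta/(1+\delta)$. So (6) gives $\delta_s^{\mathfrak M}\le\delta$.

The angle between $\mathcal V$ and $\mathcal W$ is $\psi-\varphi$, whence
$$\frac{\|\mathfrak M\mathcal V\|_2^2}{\|\mathfrak M^*\mathfrak M\mathcal V\|_F^2}=\frac1{1+\delta}\cdot\frac{a(1-\zeta^2)+\zeta^2}{a^2(1-\zeta^2)+\zeta^2}=\frac{1+\zeta}{2\zeta(1+\delta)}.\tag{A.2}$$
Neither norm on the left depends on $\mathcal F$. For $R>0$, associate with $\mathcal F$ the instance consisting of this map and
$$\mathcal X=R\mathcal F,\qquad w=\epsilon\,\mathfrak M\mathcal V/\|\mathfrak M\mathcal V\|_2.$$

**Step 3: The output with the largest penalty.** We may assume that $\operatorname{Err}(f)$ is finite. Fix $E>\operatorname{Err}(f)$. For each $\mathcal F\in\Omega$, its instance has an efficient point
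$$\hat{\mathcal X}_{\mathcal F}=R\mathcal F+\mathcal H_{\mathcal F},\qquad\|\mathcal H_{\mathcal F}\|_F\le E.$$
Choose $\mathcal F$ to maximize $f(\hat{\mathcal X}_{\mathcal F})$, and let $\mathcal V,\mathfrak M,w$ be the associated objects.

Let $\mathcal Y$ be the convex combination of the points $\hat{\mathcal X}_{\mathcal F'}$, $\mathcal F'\in\Omega$, with the coefficients from (A.1). By quasiconvexity,
$$f(\mathcal Y)\le f(\hat{\mathcal X}_{\mathcal F}),\qquad\mathcal Y-\hat{\mathcal X}_{\mathcal F}=R\mathcal V+\Delta,\tag{A.3}$$
where $\|\Delta\|_F\le2E$. The segment from $\hat{\mathcal X}_{\mathcal F}$ to $\mathcal Y$ lies in the sublevel set on which $\hat{\mathcal X}_{\mathcal F}$ minimizes the residual. Differentiating the squared residual along this segment gives
$$\big\langle\mathfrak M\mathcal H_{\mathcal F}-w,\ \mathfrak M(R\mathcal V+\Delta)\big\rangle\ge0.$$
Divide by $R$. Since $\mathcal H_{\mathcal F}$ and $\Delta$ are bounded independently of $R$,
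$$E\,\|\mathfrak M^*\mathfrak M\mathcal V\|_F\ge\langle\mathfrak M\mathcal H_{\mathcal F},\mathfrak M\mathcal V\rangle\ge\epsilon\|\mathfrak M\mathcal V\|_2-O(1/R).$$
Let $R\to\infty$, and then let $E$ decrease to $\operatorname{Err}(f)$. By (A.2), this is the required bound.

**Step 4: The tensor nuclear norm.** Now let $J=n_3-1$. Take the single tensor $\mathcal F$ with slices $I_r$ for $k\ne0$ and a zero slice at $k=0$. Let $\mathcal P$ have slice $I_K$ at $k=0$ and zero slices elsewhere, and define $\mathcal V$ as before. Its two terms have squared norms $r^2/(Kn_3)$ and $r/(Jn_3)$, so Step 2 is unchanged. In place of (A.1) we have
$$\|\mathcal F+\mathcal V\|_*=\frac{(J-1)r+r}{n_3}=\|\mathcal F\|_*.$$
Given an efficient point $\hat{\mathcal X}_{\mathcal F}$ within distance $E$ of $R\mathcal F$, put
$$\mathcal Y=\frac{\|\hat{\mathcal X}_{\mathcal F}\|_*}{\|\mathcal F\|_*}\,(\mathcal F+\mathcal V).$$
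The scalar factor is $R+O(1)$ as $R\to\infty$. So (A.3) holds for $f=\|\cdot\|_*$ with $\Delta$ bounded independently of $R$, and the rest of Step 3 applies. ∎
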